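\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}

\title{\bf Linear-Quadratic Mean Field Control:\\
Solvability by Energy Conservation and a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Huang proved that the ordinary differential equation (ODE) system of
discounted linear-quadratic (LQ) mean field social optimization has exactly one
solution of admissible growth if its Hamiltonian matrix has no imaginary
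eigenvalue. This paper gives a short proof of their theorem, with indefinite
state weight allowed. Conservation of energy shows that a linear map between two
spaces of dimension $n+1$ is injective, and the theorem follows from its
bijectivity. No result on Riccati equations is quoted. The argument also shows
that uniqueness holds without the eigenvalue condition, and it gives the
dimension of the set of initial states for which a solution exists.
\end{abstract}

\section{Introduction}

In mean field social optimization, many weakly coupled agents share the goal of
making their total cost small. In the LQ model with uniform agents
\cite{HCM12,CH18}, agent $i$ has a state $x_i\in\R^n$ and a control
$u_i\in\R^{n_1}$, with dynamics and cost
\begin{align*}
&dx_i=(Ax_i+Bu_i)\,dt+D\,dW_i,\qquad 1\le i\le N,\\
&J_i=E\int_0^\infty e^{-\rho t}
\big[(x_i-\Gamma x^{(N)}-\eta)^TQ(x_i-\Gamma x^{(N)}-\eta)+u_i^TRu_i\big]dt .
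\end{align*}
Here the $W_i$ are independent Brownian motions, $x^{(N)}$ is the average of the
states, $\rho>0$, $R=R^T>0$, and $Q=Q^T$ may be indefinite. The common objective
is $\sum_iJ_i$. Put
\[
M=BR^{-1}B^T,\qquad Q_\Gamma=\Gamma^TQ+Q\Gamma-\Gamma^TQ\Gamma,\qquad
\eta_\Gamma=(I-\Gamma^T)Q\eta,
\]
and let $\Pi$ be the maximal symmetric solution of the algebraic Riccati
equation (ARE)
\begin{equation}\label{ARE}
\rho\Pi=\Pi A+A^T\Pi-\Pi M\Pi+Q.
\end{equation}
The large population limit leads to the Social Certainty Equivalence (SCE) system
\begin{align}
\dot{\bar x}&=(A-M\Pi)\bar x-Ms,\label{SCE1}\\
\dot s&=Q_\Gamma\bar x+(\rho I-A^T+\Pi M)s+\eta_\Gamma.\label{SCE2}
\end{align}
Only $\bar x(0)=x_0$ is prescribed. The problem is to choose $s(0)=s_0$ so that
the solution grows at an exponential rate below $\rho/2$.

Huang, Caines and Malham\'e \cite{HCM12} introduced this system. For $Q\ge0$, and
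under stabilizability and detectability, they showed that its unique solvability
makes the controls $u_i=-R^{-1}B^T(\Pi x_i+s)$ asymptotically socially optimal.
They established solvability when $Q_\Gamma\le0$ or when a contraction condition
holds. Chen and Huang \cite[Theorem 5]{CH18} replaced these restrictions by the
absence of imaginary eigenvalues of a Hamiltonian matrix. Their theorem is the
subject of this paper. Wang, Zhang and Zhang \cite{WZZ20} treated a more general
model by means of two Riccati equations. Stable subspaces of Hamiltonian matrices
also appear in the recent study of LQ mean field games in \cite{LST}, where the
matrix corresponding to $M$ is positive definite. Here $M$ may be singular.

\subsection{Approach and Contributions}

The proof in \cite{CH18} takes from \cite[Theorems 7.9.4 and 9.3.1]{LR95} the
stabilizing solution of a second ARE, whose constant term is indefinite. It then
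triangularizes the system and solves for the unstable coordinate by an improper
integral. The main difficulty lies in the quoted theorems. The shortest complete
earlier route known to us replaces them by the textbook argument of
\cite[Theorems 13.5 and 13.6]{ZDG96}; see also \cite[Chapter 7]{F87}.

We use two observations instead. First, a decaying solution of a linear
Hamiltonian system has zero energy, so if its state starts at zero, its velocity
does too. Repeating this for the derivatives shows that the solution vanishes.
Second, once the constant forcing is counted as a coordinate, the solutions that
decay after discounting form a space of dimension $n+1$, and exactly $n+1$
initial values are prescribed. Uniqueness therefore implies existence.

The individual ideas are classical. The passage to derivatives is a form, for
trajectories, of the invariant kernel step in \cite{F87,ZDG96}. Matching stable
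eigenvalues with prescribed initial values is the method of Blanchard and Kahn
\cite{BK80}, adapted to continuous time by Buiter \cite{B82}. Treating a forcing
term as a state is standard in LQ control \cite{AHMS96}. Our contribution is the
short proof obtained by combining them with conservation of energy.
Section \ref{sec:comp} lists the steps that it removes.

Section \ref{sec:soc} contains the proof, which consists of
Lemma \ref{lem:energy}, the equivalence \eqref{equiv} and the paragraph following
Theorem \ref{thm:main}. Section \ref{sec:mfg} applies the count to mean field
games, Section \ref{sec:ex} gives examples and the comparison, and
Section \ref{sec:con} is a summary.

\section{Solution of the Social Optimization Problem}\label{sec:soc}

\subsection{Preliminaries on Linear Hamiltonian Systems}

Eigenvalues are counted with algebraic multiplicity. An eigenvalue is
\emph{stable} if its real part is negative and \emph{imaginary} if its real part
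is zero. A matrix is stable if all its eigenvalues are, and $(A_o,B)$ is
\emph{stabilizable} if $A_o+BL$ is stable for some $L$. For
$K\in\R^{m\times m}$, let
\[
\cS(K)=\{v\in\R^m:\ e^{Kt}v\to0\text{ as }t\to\infty\}.
\]
By the Jordan form, $\cS(K)$ is a $K$-invariant subspace, its dimension is the
number of stable eigenvalues of $K$, and the convergence in its definition is
exponentially fast.

Let $A_o,Q_o\in\R^{n\times n}$ with $Q_o$ symmetric, and consider
\begin{equation}\label{Ham}
\begin{bmatrix}\dot x\\ \dot p\end{bmatrix}
=H_o\begin{bmatrix}x\\ p\end{bmatrix},\qquad
H_o=\begin{bmatrix}A_o&-M\\-Q_o&-A_o^T\end{bmatrix}.
\end{equation}
We have $J^{-1}H_oJ=-H_o^T$ for
$J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, so the spectrum
of $H_o$ is invariant under $\lambda\mapsto-\lambda$. Thus exactly half of the
non-imaginary eigenvalues of $H_o$ are stable. Note also that $p^TMp=0$ implies
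$B^Tp=0$, because $R>0$.

\begin{lemma}\label{lem:energy}
Let $(A_o,B)$ be stabilizable. If a solution $(x,p)$ of \eqref{Ham} tends to zero
as $t\to\infty$ and $x(0)=0$, then $(x,p)\equiv0$.
\end{lemma}

\begin{proof}
The energy
\begin{equation}\label{energy}
h(x,p)=x^TQ_ox+2p^TA_ox-p^TMp
\end{equation}
is constant along solutions, since $\nabla_xh=-2\dot p$ and $\nabla_ph=2\dot x$.
For a solution tending to zero, the constant is zero. At $t=0$ this says
$p(0)^TMp(0)=0$, and therefore $\dot x(0)=-Mp(0)=0$.

The derivative $(\dot x,\dot p)=H_o(x,p)$ also solves \eqref{Ham} and tends to
zero, so it satisfies the same hypotheses as $(x,p)$. By induction, all
derivatives of $x$ vanish at $t=0$. Since $x$ is analytic, $x\equiv0$.

Now \eqref{Ham} gives $B^Tp\equiv0$ and $\dot p=-A_o^Tp=-F^Tp$, where $F=A_o+BL$
is chosen stable. Hence $p(0)=e^{F^Tt}p(t)\to0$, and $p\equiv0$.
\end{proof}

\subsection{The Transformation}

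We keep the function class and the standing assumption of \cite{CH18}.

\begin{definition}
A continuous function $f:[0,\infty)\to\R^{2n}$ belongs to
$C_{\rho/2}=C_{\rho/2}([0,\infty),\R^{2n})$ if $e^{-rt}f(t)$ is bounded for some
$r\in(0,\rho/2)$.
\end{definition}

\noindent
(SA) $R>0$, the pair $(A,B)$ is stabilizable, and there is no imaginary
eigenvalue of
\[
H_A=\begin{bmatrix}A-\frac\rho2I&-M\\-Q&-A^T+\frac\rho2I\end{bmatrix}.
\]

The role of (SA) is to provide the coefficients of \eqref{SCE1}--\eqref{SCE2}:
it ensures that $\Pi$ exists and that
\[
\cA=A-M\Pi-\tfrac\rho2I
\]
is stable. This belongs to the setting of the theorem, but for completeness we
derive it from Lemma \ref{lem:energy} in Section \ref{sec:ric}.

Set $w(t)=e^{-\rho t/2}(\bar x(t),s(t),1)\in\R^{2n+1}$. Then
\eqref{SCE1}--\eqref{SCE2} becomes $\dot w=Kw$ with $w(0)=(x_0,s_0,1)$, where
\begin{equation}\label{K}
K=\begin{bmatrix}H&b\\0&-\frac\rho2\end{bmatrix},\qquad
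H=\begin{bmatrix}\cA&-M\\Q_\Gamma&-\cA^T\end{bmatrix},\qquad
b=\begin{bmatrix}0\\ \eta_\Gamma\end{bmatrix}.
\end{equation}
If $(\bar x,s)\in C_{\rho/2}$, then $w(t)\to0$. Conversely, if $w(t)\to0$, then
$e^{\varepsilon t}w(t)$ is bounded for some $\varepsilon\in(0,\rho/2)$, and we may
take $r=\rho/2-\varepsilon$. So
\begin{equation}\label{equiv}
(\bar x,s)\in C_{\rho/2}\quad\Longleftrightarrow\quad(x_0,s_0,1)\in\cS(K).
\end{equation}

\subsection{Existence and Uniqueness}

\begin{theorem}[{Chen and Huang \cite[Theorem 5]{CH18}}]\label{thm:main}
Under (SA), suppose that $H$ has no imaginary eigenvalue. Then for each
$x_0\in\R^n$ there is exactly one $s_0\in\R^n$ for which the solution of
\eqref{SCE1}--\eqref{SCE2} lies in $C_{\rho/2}$.
\end{theorem}

\begin{proof}
The stable eigenvalues of $K$ are the $n$ stable eigenvalues of $H$ together with
$-\rho/2$, so $\dim\cS(K)=n+1$. Consider the linear map
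\[
P:\cS(K)\to\R^{n+1},\qquad P(x,p,\theta)=(x,\theta).
\]
A vector in its kernel has the form $(0,p,0)$ with $(0,p)\in\cS(H)$, and it is
zero by Lemma \ref{lem:energy} with $A_o=\cA$ and $Q_o=-Q_\Gamma$. So $P$ is
injective, hence bijective. In particular $(x_0,1)$ has exactly one preimage
$(x_0,s_0,1)$. By \eqref{equiv}, this is the assertion.
\end{proof}

\begin{remark}
The proof works for any symmetric matrix $\Pi$ in \eqref{SCE1}--\eqref{SCE2},
whether or not it solves \eqref{ARE}, and then needs no condition on $H_A$.
Indeed, if $A+BL$ is stable, so is
$\cA+B(L+R^{-1}B^T\Pi)=A+BL-\frac\rho2I$, and Lemma \ref{lem:energy} applies.
\end{remark}

The hypothesis on $H$ entered only through the dimension count. We can therefore
say what happens without it.

\begin{corollary}\label{cor:sharp}
Under (SA), let $2k$ be the number of imaginary eigenvalues of $H$. For each
$x_0$, the system \eqref{SCE1}--\eqref{SCE2} has at most one solution in
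$C_{\rho/2}$. The states $x_0$ for which it has one form a nonempty affine
subspace of dimension $n-k$. In particular, it is solvable for all $x_0$ if and
only if $k=0$.
\end{corollary}

\begin{proof}
We have $\dim\cS(K)=\dim\cS(H)+1$, and the vectors of $\cS(K)$ with $\theta=0$
form $\cS(H)\times\{0\}$. Hence some vector of $\cS(K)$ has $\theta=1$, and the
pairs $(x_0,s_0)$ satisfying \eqref{equiv} form a translate of $\cS(H)$. This
translate has dimension $n-k$. By Lemma \ref{lem:energy}, the map
$(x_0,s_0)\mapsto x_0$ is injective on it.
\end{proof}

\subsection{The Matrix $\Pi$ and the Computation of $s_0$}\label{sec:ric}

The following fact is classical \cite{LR95,ZDG96}. We prove it to show that no
difficulty has been left inside the definition of the SCE system.

\begin{proposition}
Under (SA), equation \eqref{ARE} has a symmetric solution $\Pi$ such that $\cA$
is stable and $\Pi\ge X$ for every symmetric solution $X$.
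\end{proposition}

\begin{proof}
Take $A_o=A-\frac\rho2I$ and $Q_o=Q$, so that $H_o=H_A$ and $(A_o,B)$ is
stabilizable. The space $\cS(H_A)$ has dimension $n$, and by
Lemma \ref{lem:energy} it projects injectively to the first coordinate. So it
equals $\{(x,\Pi x):x\in\R^n\}$ for a real matrix $\Pi$. On this graph
\eqref{Ham} reads $\dot x=\cA x$, so $\cA$ is stable. Invariance of the graph gives
\[
\Pi\cA=-Q-A_o^T\Pi,
\]
which is \eqref{ARE}. The energy \eqref{energy} vanishes on the graph, so the
symmetric matrix $Q+\Pi^TA_o+A_o^T\Pi-\Pi^TM\Pi$ is zero. That is,
\[
\Pi^T\cA=-Q-A_o^T\Pi.
\]
Since $\cA$ is invertible, $\Pi=\Pi^T$. Finally, let $X$ be a symmetric solution
and put $\Delta=\Pi-X$. Subtracting the two equations gives
$\cA^T\Delta+\Delta\cA=-\Delta M\Delta\le0$. Along $\dot x=\cA x$, the function
$x^T\Delta x$ is thus nonincreasing with limit zero, so $\Delta\ge0$.
\end{proof}

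To compute $s_0$, take any matrix whose $n+1$ columns are a basis of $\cS(K)$,
for instance from an ordered real Schur form, as is done for $H$ in \cite{CH18}.
Split it into row blocks $U_x,U_p,U_\theta$ of heights $n,n,1$. The bijectivity
of $P$ says that the inverse below exists, and
\[
s_0=U_p\begin{bmatrix}U_x\\U_\theta\end{bmatrix}^{-1}
\begin{bmatrix}x_0\\1\end{bmatrix}.
\]

\section{Extension to Mean Field Games}\label{sec:mfg}

When each agent minimizes its own cost, the limiting system is
\eqref{SCE1}--\eqref{SCE2} with $Q_\Gamma$ and $\eta_\Gamma$ replaced by the
products $Q\Gamma$ and $Q\eta$ \cite[Section III]{CH18}. The matrix $H$ is then
replaced by
\[
M_{\rm mfg}=\begin{bmatrix}\cA&-M\\Q\Gamma&-\cA^T\end{bmatrix},
\]
which need not be Hamiltonian.

\begin{theorem}
Under (SA), the game system has exactly one solution in $C_{\rho/2}$ for every
$x_0$ if and only if $(x,p)\mapsto x$ is a bijection from $\cS(M_{\rm mfg})$ onto
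$\R^n$.
\end{theorem}

\begin{proof}
Neither \eqref{equiv} nor the first two sentences of the proof of
Corollary \ref{cor:sharp} use the Hamiltonian structure. So the initial values of
solutions in $C_{\rho/2}$ form a translate of $\cS(M_{\rm mfg})$. A translate of a
subspace projects bijectively onto $\R^n$ exactly when the subspace does.
\end{proof}

Condition (H0) in \cite[Theorem 8]{CH18} amounts to this bijectivity together
with the absence of imaginary eigenvalues. The existence and uniqueness asserted
there are therefore included.

\section{Examples and Comparison}\label{sec:ex}

\subsection{Two Scalar Systems}

Let $A=B=R=\eta=1$, $Q=4$ and $\rho=2$. Then $H_A$ has eigenvalues $\pm2$, and
$\Pi=2$, $\cA=-2$.

\begin{example}
For $\Gamma=\frac12$ we have $Q_\Gamma=3$, $\eta_\Gamma=2$ and
\[
K=\begin{bmatrix}-2&-1&0\\3&2&2\\0&0&-1\end{bmatrix}.
\]
The eigenvalues of $K$ are $1,-1,-1$, and $(1,1,1)$ is a left eigenvector for the
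eigenvalue $1$. So $\cS(K)$ is the plane $x+p+\theta=0$, and $s_0=-1-x_0$. The
solution is $\bar x=x_0+t$, $s=-1-x_0-t$. This SCE system has no equilibrium, so
its forcing cannot be removed by subtracting a constant solution. The extra
coordinate covers this resonant case without a separate argument.
\end{example}

\begin{example}
For $\Gamma=1$ we have $Q_\Gamma=4$, $\eta_\Gamma=0$ and $H^2=0$. By
Corollary \ref{cor:sharp} with $n=k=1$, exactly one initial state admits a
solution in $C_{\rho/2}$, namely $x_0=0$. This agrees with the explicit
calculation in \cite[Example 2]{CH18}.
\end{example}

\subsection{Comparison}\label{sec:comp}

Written out in full, the route through \cite{ZDG96} and \cite{CH18} starts from
the same spectral symmetry as ours and a basis
$\left[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right]$ of $\cS(H)$. It then
has six steps.
\begin{enumerate}
\item A Lyapunov equation shows that $X_1^TX_2$ is symmetric, that is, $\cS(H)$
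is Lagrangian.
\item This symmetry and $M\ge0$ show that $\ker X_1$ is invariant under the
restriction of $H$.
\item An eigenvector in $\ker X_1$ is excluded by stabilizability.
\item The matrix $X_2X_1^{-1}$ is shown to be a symmetric stabilizing solution of
a second ARE.
\item This solution is used to bring $H$ to block triangular form.
\item The forced triangular system is solved by an improper integral, and the
uniqueness of $s_0$ and the growth rate are checked.
\end{enumerate}
Lemma \ref{lem:energy} does the work of Steps 2 and 3. It does not need Step 1,
because the scalar identity $h=0$ is all that the argument requires of the
Lagrangian property, and that identity is immediate from conservation of energy.
Steps 4--6 are replaced by the equality $\dim\cS(K)=n+1$.

\section{Conclusion}\label{sec:con}

The solvability theorem of Chen and Huang follows from conservation of energy and
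the fact that an injective linear map between spaces of equal finite dimension is
onto. In this proof each hypothesis has one task. Stabilizability and $R>0$ give
uniqueness, and the absence of imaginary eigenvalues supplies enough decaying
solutions to match every initial state.

\end{document}
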